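# One Oracle Suffices: Covert Verifiable Quantum Queries and Instance Hiding for PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who queries a remote oracle would like to conceal its questions and to trust the answers. Anand, Caro, Karchmer, and Mutreja recently studied these goals for quantum oracles without computational assumptions. For superposition queries, their privacy guarantees require an adversary that sees only one direction of the channel or has no quantum memory.

We give a query compiler that is secure against every adversary, including the party who operates the oracle. After a few private classical queries to a low-degree polynomial, a learner can make exponentially many adaptive superposition queries to a single untrusted oracle for it, with exponentially small leakage and soundness error. We deduce:

- Every language in PSPACE has a single-prover quantum interactive proof that statistically hides the instance from the prover, with no setup. Classically, this is impossible even for SAT unless the polynomial hierarchy collapses.
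- With a reusable polylogarithmic-size hint, information-theoretic private information retrieval from one malicious server takes polylogarithmic quantum communication. Classically, it takes linear communication.
- On suitably encoded data, every quantum query algorithm can be run verifiably while hiding both the algorithm and the data from a bidirectional eavesdropper with unlimited quantum memory.

## 1 Introduction

When data or computing power is held by another party, the questions put to that party can be as sensitive as the answers. Encrypting the channel does not help if the party at the other end is the one we distrust.

**Covert learning.** Canetti and Karchmer [CK21] formalized learning from a monitored oracle under hardness assumptions. Anand, Caro, Karchmer, and Mutreja [ACKM25] developed information-theoretic quantum versions, in which a strong public oracle is paired with a weak private one. They distinguish *strategy-covertness*, which hides what the learner asks, from *target-covertness*, which hides the object being learned. Their protocols for superposition queries produce phase states or quantum examples, and are private against unidirectional or i.i.d. ancilla-free adversaries. They leave open how to handle stronger adversaries and how to combine strategy-covertness with verifiability.

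**The single-oracle barrier.** Hiding a question from the oracle itself is an old problem. With several non-communicating oracles it can be solved for every function [BF90]. With one classical oracle and no setup, it can be solved only for languages in NP/poly ∩ coNP/poly [AFK89, MV24]. Blind quantum computation hides BQP computations [BFK09], but a quantum learner could perform those alone. Aaronson, Cojocaru, Gheorghiu, and Kashefi [ACGK19] gave evidence that one offline round of quantum communication does not reach NP-hard problems. They asked what limit applies when all messages are quantum. This leads to our question:

> *Can a quantum learner obtain answers it cannot compute from a single, all-powerful, malicious oracle, without revealing what it asked?*

We show that it can, for all of PSPACE.

### 1.1 Our Contributions

#### 1.1.1 The Model

**Definition 1 (Covert Verifiable Query Compiler, Informal).** A compiler serves the learner's quantum queries, called *requests*, by interacting with a public oracle. It uses a private classical oracle only during a setup phase that precedes all requests. We require:

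- **Completeness:** With an honest oracle, every request is answered exactly.
- **Privacy and Soundness:** A malicious oracle can force an abort. It cannot otherwise affect the answers, and it learns only the number of requests, even though it sees whether and when the learner aborts.

This is stronger than cheat-sensitivity: an adversary that is willing to be caught still learns nothing about the requests.

#### 1.1.2 New Covert Learning Results

Throughout, $\lambda$ is a security parameter.

**Theorem 1 (Covert Verifiable Queries, Informal).** *Let $f$ be an $m$-variate polynomial of degree $d\le 2^\lambda$ over a sufficiently large field of size $2^{\Theta(\lambda)}$. After $O(d\lambda)$ private classical queries, a learner can covertly and verifiably make $2^\lambda$ adaptive quantum queries to $f$, with total error $2^{-\lambda}$. Each costs $O(d\lambda)$ public queries and $\mathrm{poly}(m,d,\lambda)$ time.*

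The compiler delivers far more private queries than it consumes. It can therefore supply its own setup, which gives our main result.

**Theorem 2 (Instance Hiding for PSPACE, Informal).** *A language has a single-prover quantum interactive proof that statistically hides the instance from every prover if and only if it is in PSPACE.*

Thus the classical barrier disappears when all messages are quantum. For statistically hiding protocols with soundness, the limit asked for in [ACGK19] is exactly PSPACE.

Since any data can be encoded as a polynomial, we also obtain private information retrieval (PIR).

**Corollary 1 (Single-Server PIR, Informal).** *A client with a private $O(\lambda^2\log N)$-bit hint about an $N$-bit database can make $2^\lambda$ private, verified queries to one malicious server, using $O(\lambda^2\log^2N)$ qubits of communication per query.*

Finally, a random mask in the encoding gives both notions of covertness from [ACKM25] at once.

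**Theorem 3 (Target-Covertness, Informal).** *There is a randomized encoding of data under which every quantum query algorithm can be run verifiably with $\mathrm{poly}(\log N,\lambda)$ overhead. The state of any eavesdropper who controls the channel is $2^{-\lambda}$-close to a state independent of the data and the algorithm.*

#### 1.1.3 Algorithmic Ideas

**Shares and decoys.** The learner splits its query register into shares along a superposition of curves. Applying the oracle to every share applies it to the query. The shares travel one at a time, each paired in random order with a decoy, which is a superposition of two points with known labels. The next pair is sent only after the previous decoy has come back intact.

**Remembering is costly.** Any dependence of the adversary's memory on a returned point is a phase error on that point. If all points were independent, each such error would cost the adversary a factor $3/4$ in its probability of passing. So few errors occur in the entire execution, however long it lasts. The oracle sees every share but must forget almost all of them, and so behaves like many oracles of which only a few collude.

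**Few errors cannot reveal a curve.** Moving from independent points to points on a curve replaces the list of errors by its Reed–Solomon syndrome. This is an isometry on lists of low weight. The one observation shows that errors on shares can be corrected, and that all decoys can be taken from a single secret curve.

**Bootstrapping.** Arithmetization expresses a PSPACE computation as a chain of polynomials, each computable from two values of its predecessor. Covert access to one polynomial lets the learner privately compute the hint for the next.

### 1.2 Related Work

**Decoys and codes.** The closest protocol is that of Arrighi and Salvail [AS06], from whom we take the two-point decoy. They prove cheat-sensitive security against individual attacks, for functions whose labeled examples the client can generate. Related tests appear in [GLM08, XTDS26]. Our shares are the quantum polynomial codes of [AB97], used as a coherent version of the self-reduction in [BF90]. Combining traps with a code is familiar from verified quantum computation [FK17]. That setting relies on encrypting the server's qubits, whereas our oracle must receive its inputs in the clear.

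**Multiple oracles.** Multi-prover instance hiding was characterized in [BFS90], and multi-oracle covert learning was studied in [HJ23]. We make no non-collusion assumption.

**Private information retrieval.** Single-server information-theoretic PIR needs linear communication classically [CGKS98], and also quantumly if the server may hold the database in superposition [Nay99, BB15]. For a fixed classical database, polylogarithmic protocols are known against specious (quantum semi-honest) servers [KLGR16, ABC+19]. The latter paper asks how to tie a *malicious* server to a classical database. Our hint does this. Limits on classical PIR with hints were studied in [ISW24].

**Proof techniques.** We record errors in the Fourier basis, as in [Zha19], and split at the first crossing of a weight threshold, as in [FoK18]. The polynomial chain comes from [Sha92, She92, TV07]. Climbing it level by level is modeled on [IW01].

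### 1.3 Discussion and Outlook

**Encodings.** Unlike [ACKM25], we need the public oracle to evaluate a polynomial, rather than a raw truth table. For target-covertness against general adversaries, some encoding is unavoidable by their no-go result for parities. In Corollary 1, the hint must come from a trusted source, and we bound communication but not server time.

**Resources.** Our protocols use a quantum computer on the learner's side, a noiseless channel, and many rounds. Their privacy is statistical. We do not know whether PSPACE admits instance hiding with constantly many rounds, or with perfect privacy.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb F$ be the field with $q=2^\ell$ elements and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ its trace. For $u,w\in\mathbb F^n$, put $\chi_u(w)=(-1)^{\mathrm{Tr}(u\cdot w)}$. The *Fourier basis* consists of the states $|\hat u\rangle=q^{-n/2}\sum_w\chi_u(w)|w\rangle$. The change of basis is an efficient circuit of Hadamard and CNOT gates. The operator $Z_u:|w\rangle\mapsto\chi_u(w)|w\rangle$ adds $u$ to the Fourier label. The *weight* $|e|$ of a list of vectors is its number of nonzero entries.

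### 2.2 Oracles

Let $f:\mathbb F^m\to\mathbb F$ and $W=\mathbb F^m\times\mathbb F$. Define
$$g(x,c)=\mathrm{Tr}(c f(x)),\qquad \mathsf O_f|w\rangle=(-1)^{g(w)}|w\rangle\quad(w\in W).$$
The public oracle is the phase oracle $\mathsf O_f$. Conjugating it by the Fourier transform on the last coordinate gives the membership oracle $|x,b\rangle\mapsto|x,b+f(x)\rangle$. In particular, it can answer classical queries. The private oracle is a classical membership oracle for $f$.

### 2.3 Curves, Shares, and Syndromes

Suppose $f$ has total degree at most $d$. Fix a number of requests $T$ and a parameter $k\ge5$, and set
$$L=2k(d+1)+1,\qquad M=TL.$$
Assume $q>2M$, and let $\tau_1,\dots,\tau_{2M}\in\mathbb F$ be the distinct nonzero elements represented by the binary expansions of $1,\dots,2M$. For $j\le L$, let
$$\mu_j=\prod_{i\le L,\ i\ne j}\frac{\tau_i}{\tau_i-\tau_j}\neq 0,\qquad B_j(x,c)=(x,\mu_jc).$$
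For $v\in W^{2k}$, $y\in W$, and $e\in W^n$ with $n\le 2M$, define curves, shares, and syndromes by
$$\gamma_v(\tau)=\sum_{i=1}^{2k}\tau^iv_i,\qquad \sigma_j(y,v)=B_j\big(y+\gamma_v(\tau_j)\big),\qquad \mathrm{syn}(e)=\Big(\sum_{j=1}^n\tau_j^ie_j\Big)_{i=1}^{2k}.$$

**Lemma 1.**

1. *For all $y,v$, we have $\sum_{j=1}^Lg(\sigma_j(y,v))=g(y)$ in $\mathbb F_2$.*
2. *For all $u\in W$,*
$$\chi_u(\gamma_v(\tau_j))=\prod_{i}\chi_{\tau_j^iu}(v_i),\qquad \chi_u(\sigma_j(y,v))=\chi_{B_ju}(y)\prod_{i}\chi_{\tau_j^iB_ju}(v_i).$$
3. *The map $\mathrm{syn}$ is injective on lists of weight at most $k$, and can be inverted on them in time $\mathrm{poly}(n,m,k,\ell)$.*

*Proof.* Let $p(x,c)=cf(x)$. The polynomial $p(y+\gamma_v(\tau))$ has degree less than $L$ in $\tau$. Lagrange interpolation at zero gives $\sum_j\mu_j\,p(y+\gamma_v(\tau_j))=p(y)$, and taking traces proves (1). Item (2) follows from linearity.

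For (3), two lists of weight at most $k$ differ in at most $2k$ positions. Any set of at most $2k$ columns of the matrix $(\tau_j^i)_{i,j}$ is linearly independent, so their syndromes differ. Inversion is Reed–Solomon syndrome decoding [Mas69] in each of the $m+1$ coordinates. ∎

## 3 Covert Verifiable Quantum Queries Against General Adversaries

### 3.1 Model and Algorithm

For each of $T$ requests, a compiler receives a register $\mathsf Y$ with basis $W$ and exchanges public messages. It then returns $\mathsf Y$, unless it has aborted. After an abort, it keeps $\mathsf Y$ and never communicates again.

To allow composition, we merge the learner's algorithm and the adversary into one *environment*. This is an unbounded quantum machine that may depend on $f$. It supplies and receives $\mathsf Y$, and answers all public messages as it wishes. It is told of an abort immediately, and finally outputs a bit. It does not see the setup.

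**Definition 2 (Formal version of Definition 1).** A compiler is *$\varepsilon$-covert verifiable* for a class of functions if the following hold for each $f$ in the class.

- **Completeness:** If public queries are answered by $\mathsf O_f$, it never aborts and applies exactly $\mathsf O_f$ to each request.
- **Privacy and Soundness:** There is a simulator such that no environment distinguishes the compiler from the following *ideal experiment* with advantage greater than $\varepsilon$. On each request, the simulator exchanges the public messages and decides whether to abort, with no access to $\mathsf Y$. If it does not abort, $\mathsf Y$ is returned with $\mathsf O_f$ applied.

Our compiler is built from the following subroutine, which uses the labels $g(a)$ and $g(b)$.

> **Algorithm 1: Round$(s,a,b)$, for a share $s$ and decoy points $a,b$**
>
> 1. Draw a uniform bit $\beta$. Prepare $|s\rangle$ in $\mathsf Q_\beta$, and prepare $(|0\rangle|a\rangle+|1\rangle|b\rangle)/\sqrt2$ in $\mathsf C\mathsf Q_{1-\beta}$.
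> 2. Send $\mathsf Q_0$ and $\mathsf Q_1$ as two public queries, and receive them back.
> 3. Add $s$ to $\mathsf Q_\beta$. Controlled on $\mathsf C=0$, add $a$ to $\mathsf Q_{1-\beta}$ and apply the phase $(-1)^{g(a)}$. Controlled on $\mathsf C=1$, do the same with $b$.
> 4. Apply a Hadamard gate to $\mathsf C$. Measure $\mathsf C\mathsf Q_0\mathsf Q_1$, and abort unless the outcome is all zero.

> **Algorithm 2: The compiler**
>
> **Setup.** Draw $h\in W^{2k}$ uniformly, and write $\gamma_h(\tau)=(x(\tau),c(\tau))$. Interpolate the univariate polynomial $f(x(\tau))$ from $2kd+1$ private queries. The *hint* consists of $h$ and this polynomial. It determines $g$ on all of $\gamma_h$.
>
> **Request on $\mathsf Y$.**
>
> 1. Prepare a fresh register $\mathsf V$ in the uniform superposition over $W^{2k}$.
> 2. For $j=1,\dots,L$, let $t$ be the number of this round counted over all requests. Coherently in the basis state $|y,v\rangle$ of $\mathsf{YV}$, run Round$\big(\sigma_j(y,v),\gamma_h(\tau_{2t-1}),\gamma_h(\tau_{2t})\big)$.
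> 3. Measure $\mathsf V$ in the Fourier basis. Find $e\in W^L$ of weight at most $k$ whose syndrome is the outcome, taking $e=0$ if there is none. Apply $Z_{e_1+\dots+e_L}$ to $\mathsf Y$ and return it.

**Theorem 4 (Formal version of Theorem 1).** *Algorithm 2 is $\varepsilon$-covert verifiable for polynomials of degree at most $d$, with*
$$\varepsilon=7\sqrt M\,(3/4)^{k/2}.$$
*It makes $2kd+1$ private queries in total. Each request takes $2L$ public queries and $\mathrm{poly}(m,d,k,\ell)$ time. Between requests, it stores only a counter and a fixed classical hint of $O(k(m+d)\ell)$ bits.*

For a sufficiently large absolute constant $c_0$, we call $k=\ell=c_0\lambda$ the *standard parameters for $\lambda$*. Whenever $d,T\le2^\lambda$, they give $q>2M$ and $\varepsilon\le2^{-\lambda}$.

The simulator serves each request by running Algorithm 1 for $L$ rounds, with fresh independent uniform points $s,a,b$ in every round. We analyze it first.

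### 3.2 Warmup: Independent Points

In this subsection, $f$ may be any function.

We purify the ideal experiment. The environment has a memory $\mathsf E$. It applies a unitary $U_t$ to $\mathsf Q_0\mathsf Q_1\mathsf E$ in round $t$, and a unitary to $\mathsf{YE}$ between requests. All of these are controlled on no abort having occurred. A fresh register $\mathsf D_t$ holds $\mathsf C\mathsf Q_0\mathsf Q_1$ and the coin $\beta$, prepared as $|+\rangle$. We defer all measurements. We apply $\mathsf O_f$ to $\mathsf Y$ at the start of each request rather than at the end, which the environment cannot notice. The output bit is given by a measurement $\{\Lambda,1-\Lambda\}$ on $\mathsf X=\mathsf{YE}\mathsf D_1\cdots\mathsf D_M$ that reads only $\mathsf E$, the abort time, and, if there was no abort, $\mathsf Y$.

For fixed $s,a,b$, round $t$ is an isometry from $\mathsf E$ to $\mathsf E\mathsf D_t$. Let $R_t(s,a,b)$ be this isometry multiplied by $(-1)^{g(s)}$, a global phase for fixed $s$. After an earlier abort, $R_t$ only appends a fixed state. Define contractions on $\mathsf E$ by
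$$K_t(w,w')=(-1)^{g(w)+g(w')}\langle w,w'|U_t|w,w'\rangle .$$
By inspection of Algorithm 1, the component of $R_t$ with coin $\beta$ that passes the test is $G_\beta/\sqrt2$, where
$$G_0=\tfrac12\big(K_t(s,a)+K_t(s,b)\big),\qquad G_1=\tfrac12\big(K_t(a,s)+K_t(b,s)\big).\tag{1}$$

Finally, we hold each of the $3M$ points in its own register, initially $|\hat0\rangle$, and use these registers as controls. Expand
$$R_t(s,a,b)=\sum_{u_t\in W^3}\chi_{u_t}(s,a,b)\,\widehat R_t(u_t).\tag{2}$$
The term $u_t$ writes the Fourier label $u_t$ into the three registers of round $t$, which are never touched again. We call the list $u\in W^{3M}$ of all labels the *record*.

**Lemma 2 (The record is sparse).** *For every environment and every integer $r\ge2$, measuring the final record gives $\Pr[\,|u|>r\,]\le(3/4)^{r-2}$.*

*Proof.* Measuring $u_t$ and the abort flag just after round $t$ commutes with all later steps, so we may do so. Let
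$$X_t=(4/3)^{|u_1|+\dots+|u_t|}\cdot\mathbf 1[\text{no abort in rounds }1,\dots,t],\qquad X_0=1.$$
We claim that $X_t$ is a supermartingale. Condition on a history without an abort, and let $\phi$ be the normalized state before round $t$. Write
$$K_t(w,w')=\sum_{\xi,\xi'\in W}\chi_\xi(w)\chi_{\xi'}(w')\widehat K(\xi,\xi').$$
For $i=0,1,2$, let $p_i$ be the sum of $\|\widehat K(\xi,\xi')\phi\|^2$ over pairs with exactly $i$ nonzero entries. By Parseval's identity,
$$p_0+p_1+p_2=\mathbb E_{w,w'}\|K_t(w,w')\phi\|^2\le1.$$

Take $\beta=0$ in (1). A pair $(\xi,0)$ produces the label $(\xi,0,0)$ with coefficient $1$. A pair with $\xi'\ne0$ produces the labels $(\xi,\xi',0)$ and $(\xi,0,\xi')$, each with coefficient $1/2$. Different pairs produce different labels, and each label has the same weight as its pair. So a pair keeps all of its squared norm if $\xi'=0$, and half of it otherwise. For $\beta=1$, the roles of $\xi$ and $\xi'$ are exchanged.

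Averaging over $\beta$, the round passes with $|u_t|=0,1,2$ with probabilities $p_0$, $\frac34p_1$, and $\frac12p_2$. It never passes with $|u_t|=3$. Hence
$$\mathbb E[X_t\mid\text{history}]=X_{t-1}\big(p_0+p_1+\tfrac89p_2\big)\le X_{t-1}.$$

The aborting round adds at most $3$ to the weight, and later rounds add nothing. So $|u|>r$ implies $X_t\ge(4/3)^{r-2}$ for some $t$. The maximal inequality for nonnegative supermartingales gives the bound. ∎

### 3.3 From Independent Points to Curves

*Proof of Theorem 4.*

**Completeness:** For the honest oracle, every $K_t(w,w')$ is the identity. Every round passes and multiplies $|y,v\rangle$ by $(-1)^{g(\sigma_j(y,v))}$. By Lemma 1(1), the product of these phases is $(-1)^{g(y)}$. So $\mathsf V$ ends in $|\hat0\rangle$, and the request applies $\mathsf O_f$.

**Efficiency:** The bounds follow from the description of the algorithm and Lemma 1(3).

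**Privacy and Soundness:** We compare the real and ideal experiments in three steps.

*Step 1: Rewriting the real experiment.* Purify the environment and the rounds as in Section 3.2. Then make the following changes, none of which affects the environment's output.

- Hold $h$ in a register $\mathsf H$ initialized to $|\hat0\rangle$. It is used only as a control.
- Prepare the registers $\mathsf V_1,\dots,\mathsf V_T$ for all requests at the start. Implement the correction in request $i$ as a unitary controlled on the Fourier label of $\mathsf V_i$.
- Let the compiler continue its local operations on $\mathsf Y$ and the $\mathsf V_i$ after an abort.
- Apply $\mathsf O_f$ to $\mathsf Y$ at the start of each request, and use $R_t$, with its extra phase $(-1)^{g(s)}$, for each round.

To justify the last change, note that all rounds are diagonal in $(y,v)$. In a completed request, the inserted phases cancel by Lemma 1(1). For each possible abort time, they amount to a unitary on registers that the environment never receives.

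The two experiments now consist of corresponding steps of three kinds: rounds, corrections, and operations between requests. The last kind includes $\mathsf O_f$. The ideal counterpart of a correction is the identity.

*Step 2: Replacing the record by its syndromes.* Given a record $u$, let $u^{\rm dec}\in W^{2M}$ list its decoy entries in order. Define $e^{(i)}\in W^L$ by letting $e^{(i)}_j$ be $B_j$ applied to the share entry of round $j$ in request $i$. Entries for rounds not yet played are zero. At each point of the execution, define a linear map by
$$J\big(|\hat u\rangle\otimes\phi\big)=\big|\widehat{\mathrm{syn}(u^{\rm dec})}\big\rangle_{\mathsf H}\otimes\bigotimes_{i=1}^T\big|\widehat{\mathrm{syn}(e^{(i)})}\big\rangle_{\mathsf V_i}\otimes Z_\zeta\,\phi .$$
Here $\phi$ is a vector on $\mathsf X$, and $Z_\zeta$ acts on $\mathsf Y$. We set $\zeta=\sum_je^{(i)}_j$ during request $i$ until its correction, and $\zeta=0$ between requests.

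By Lemma 1(3), distinct records of weight at most $k$ give distinct lists of syndromes. So $J$ is an isometry on the subspace spanned by those records.

We claim that, on this subspace and for every step,
$$(\text{real step})\circ J_{\rm before}=J_{\rm after}\circ(\text{ideal step}).\tag{3}$$

- *Rounds.* The real round is (2) evaluated at $s=\sigma_j(y,v)$, $a=\gamma_h(\tau_{2t-1})$, and $b=\gamma_h(\tau_{2t})$. By Lemma 1(2), the character $\chi_{u_t}$ shifts the Fourier labels of $\mathsf H$ and $\mathsf V_i$ by exactly the contributions of $u_t$ to the two syndromes. It also applies $Z_{e^{(i)}_j}$ to $\mathsf Y$. The operator $\widehat R_t(u_t)$ is the same in both experiments and does not act on $\mathsf Y$.
- *Corrections.* Since $|e^{(i)}|\le k$, the decoder finds $e^{(i)}$ and cancels $Z_\zeta$.
- *Operations between requests.* These act only on $\mathsf X$, while $J$ acts only on the record.

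This proves (3). Also, $J$ maps the initial ideal state to the initial real state.

*Step 3: Truncation.* Put $r=k-3$ and $p=\Pr[\,|u|>r\,]$. By Lemma 2, $p\le(3/4)^{k-5}$. Let $\Phi$ and $\Psi$ denote the real and ideal states, and let $\Psi^{\le}$ be the projection of $\Psi$ onto records of weight at most $r$.

Only rounds change the weight, and they never decrease it. Round $t$ therefore maps $\Psi^\le_{\rm before}$ to $\Psi^\le_{\rm after}+\Delta_t$, where $\Delta_t$ is supported on weights $r+1,\dots,k$. The quantity $\|\Delta_t\|^2$ is the probability that the weight first exceeds $r$ in round $t$. Hence $\sum_t\|\Delta_t\|^2=p$.

The real steps are isometries. By (3), round $t$ increases $\|\Phi-J\Psi^\le\|$ by at most $\|J\Delta_t\|=\|\Delta_t\|$, and the other steps leave it unchanged. At the end,
$$\|\Phi-J\Psi^\le\|\le\sum_{t=1}^M\|\Delta_t\|\le\sqrt{Mp}.$$
The final map $J$ acts only on the record, so $\Lambda$ has the same expectation in $J\Psi^\le$ and in $\Psi^\le$. Since $\Lambda$ commutes with the weight projection, this expectation is within $p$ of $\langle\Psi|\Lambda|\Psi\rangle$. The distinguishing advantage is therefore at most
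$$2\sqrt{Mp}+p\le3\sqrt{Mp}\le7\sqrt M\,(3/4)^{k/2}.\qquad∎$$

**Remark 1.** The hint can be replaced by two fresh private random examples $(x,f(x))$ per round, each paired with a uniform $c$. The decoys are then independent, and the proof applies with $J$ acting as the identity on $u^{\rm dec}$.

## 4 Applications

### 4.1 Instance-Hiding Proofs for PSPACE

**Definition 3.** A *quantum instance-hiding proof* for a language $A$ is a protocol between a polynomial-time quantum verifier with input $(x,1^\lambda)$ and a prover. The honest prover receives only $|x|$ and $\lambda$. There is no setup and no oracle. The verifier outputs a bit or aborts, and the following hold.

- **Completeness:** With the honest prover, the output is $A(x)$ with probability $1$.
- **Soundness:** For every $x$ and every prover, the output is $1-A(x)$ with probability at most $2^{-\lambda}$.
- **Privacy:** For every prover and all $x,x'$ of equal length, the prover's final states, including whether and when the verifier aborted, are within trace distance $2^{-\lambda}$.

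Privacy implies that the prover's view can be simulated efficiently, by running the verifier on $0^{|x|}$. We use the following standard arithmetization.

**Lemma 3 ([Sha92, She92, TV07]).** *Let $A\in\mathsf{PSPACE}$. For each $n$ and $\ell$, there are polynomials $f_0,\dots,f_D:\mathbb F^m\to\mathbb F$ of degree at most $d$, with $D,m,d\le\mathrm{poly}(n)$, such that:*

1. *$f_0$ can be evaluated in time $\mathrm{poly}(n,\ell)$;*
2. *for $i\geq1$, $f_i$ can be evaluated in time $\mathrm{poly}(n,\ell)$ with two queries to $f_{i-1}$;*
3. *$f_D(x,0,\dots,0)=A(x)$ for all $x\in\{0,1\}^n$.*

*Proof.* The reduction of [SM73] constructs, in time $\mathrm{poly}(n)$, a quantified 3-CNF with free variables $x$ that expresses $A(x)$. Let $z_1,\dots,z_m$ be all its variables, with the free ones first. Let $f_0$ be the product of the degree-three polynomials representing its clauses.

Writing $p_0,p_1$ for the restrictions of a polynomial $p$ to $z_j=0,1$, define
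$$\mathrm{Lin}_jp=(1-z_j)p_0+z_jp_1,\qquad\forall_jp=p_0p_1,\qquad\exists_jp=1-(1-p_0)(1-p_1).$$
Process the quantifiers from the inside out, applying $\mathrm{Lin}_1,\dots,\mathrm{Lin}_m$ before each one. Let the $f_i$ be the successive results. Linearization preserves values on Boolean inputs and does not increase the degree. Each quantifier is applied to a multilinear polynomial, so its result has degree at most $2m$. ∎

**Theorem 5 (Formal version of Theorem 2).** *A language has a quantum instance-hiding proof if and only if it is in $\mathsf{PSPACE}$. The honest prover can be a polynomial-time quantum machine with a $\mathsf{PSPACE}$ oracle.*

*Proof.* Such a protocol is in particular a quantum interactive proof, so necessity follows from $\mathsf{QIP}=\mathsf{PSPACE}$ [JJUW11].

For sufficiency, take the polynomials of Lemma 3. Use the standard parameters for some $\lambda'=O(\lambda+\log n)$ large enough that
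$$2(2kd+1)\le2^{\lambda'}\qquad\text{and}\qquad 2(D+1)2^{-\lambda'}\le2^{-\lambda}.$$

**Algorithm:** The verifier runs sessions $0,\dots,D$, and stops at the first abort. Session $i$ is Algorithm 2 for $f_i$, with an independent curve $h^{(i)}$ and with the prover as the public oracle.

1. The verifier computes the hint for session $0$ by itself.
2. For $i<D$, it draws $h^{(i+1)}$. The hint for session $i+1$ requires $2kd+1$ values of $f_{i+1}$. The verifier obtains them from $2(2kd+1)$ classical queries to $f_i$, which it makes as the requests of session $i$.
3. In session $D$, it requests $f_D(x,0,\dots,0)$. It outputs $1$ if the answer is $1$, and $0$ otherwise.

**Completeness and Efficiency:** With the honest prover, every hint and answer is correct by induction. There are polynomially many sessions, each of polynomial cost. The prover only applies the oracles $\mathsf O_{f_i}$, and Lemma 3 evaluates each $f_i$ recursively in polynomial space.

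**Privacy and Soundness:** Fix $x$ and a prover. For $0\le i\le D+1$, let $\mathcal H_i$ be the execution in which the sessions before session $i$ are replaced by their ideal experiments. Then $\mathcal H_0$ is the real execution.

Compare $\mathcal H_i$ with $\mathcal H_{i+1}$. In both, the hint for session $i$ is correct whenever that session is reached, because it was computed locally or from ideal answers. Before session $i$, the curve $h^{(i)}$ influences only that hint and the requests of an ideal session. It is therefore independent of the prover's state and of the event that session $i$ is reached. So we may instead draw $h^{(i)}$ at the start of session $i$, and compute its hint with a private oracle for $f_i$.

After this change, everything outside session $i$ is an environment in the sense of Definition 2. This includes the prover, the other sessions, and any final measurement. By Theorem 4, the joint states of the prover, the abort time, and the output in $\mathcal H_i$ and $\mathcal H_{i+1}$ are within trace distance $2^{-\lambda'}$.

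In $\mathcal H_{D+1}$, the verifier outputs $A(x)$ or aborts, and the prover interacts only with simulators that do not depend on $x$. Hence the soundness error is at most $(D+1)2^{-\lambda'}$. The prover's states on two inputs are within twice that distance. ∎

### 4.2 Single-Server Private Information Retrieval

For a database $z\in\{0,1\}^N$ with $N=2^m$, let $\tilde z:\mathbb F^m\to\mathbb F$ be its multilinear extension.

**Corollary 2 (Formal version of Corollary 1).** *Let $m\le 2^\lambda$. For every $z$, a client with a private $O(\lambda^2m)$-bit randomized hint about $z$ can make $2^\lambda$ adaptive calls to $|i,b\rangle\mapsto|i,b\oplus z_i\rangle$ through one server. The guarantees of Definition 2 hold with $\varepsilon=2^{-\lambda}$, and each call uses $O(\lambda^2m^2)$ qubits of communication.*

*Proof.* Apply Theorem 4 to $\tilde z$, with $d=m$ and the standard parameters. On Boolean inputs, the membership oracle for $\tilde z$ is the desired oracle. Each request sends $O(\lambda m)$ registers of $(m+1)\ell$ qubits in each direction. ∎

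The hint can be computed in one pass over a trusted copy of $z$. Quantum messages are essential, as the next bound shows. It is in the spirit of [ISW24], and we include a proof for our exact setting. Let $h_2$ denote binary entropy.

**Proposition 1.** *Consider a classical client that stores only a fixed $S$-bit hint and a counter between $T$ queries, each of which has a $B$-bit transcript. Suppose that, for every database and with the honest server, each answer is wrong with probability at most $\delta$. Suppose also that the full transcripts for any two index sequences are within statistical distance $\delta$. If $\eta=2\delta+\sqrt{S/T}\le1/2$, then*
$$S+B\ge(1-h_2(\eta))N.$$

*Proof.* Let the database $Z$ and the indices $I_1,\dots,I_T$ be independent and uniform. Let $H$ be the hint, $\Pi_t$ the $t$-th transcript, and $P_t=(I_{<t},\Pi_{<t})$. By the chain rule, some $t$ satisfies $I(H;\Pi_t\mid Z,P_t,I_t)\le S/T$.

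Consider the joint law of $(Z,H,P_t,I_t,\Pi_t)$. By Pinsker's inequality, resampling $\Pi_t$ given only $(Z,P_t,I_t)$ changes it by at most $\sqrt{S/T}$. By privacy, replacing this sample with a sample $\Pi'$ given only $(Z,P_t)$ changes it by at most a further $\delta$.

In the real protocol, the client's fresh coins are independent of $Z$ given $(H,I_t,\Pi_t)$. So its answer can be sampled from this triple alone. It follows that $(H,\Pi')$ predicts $Z_{I_t}$ with error at most $\eta$, where $I_t$ is uniform and independent of $(Z,H,\Pi')$. Fano's inequality and subadditivity of entropy give $S+B\ge I(Z;H,\Pi')\ge(1-h_2(\eta))N$. ∎

### 4.3 Target-Covertness Against General Eavesdroppers

We now let the oracle be honest and place the adversary on the channel, as in [ACKM25]. An *eavesdropper* has unlimited memory and may use the two oracle calls of each round on any inputs, but has no other access to $f$. Formally,
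$$U_t=U_t^{(2)}\,\mathsf O_f\,U_t^{(1)}\,\mathsf O_f\,U_t^{(0)},$$
where the $U_t^{(i)}$ and the initial state do not depend on $f$. Its *view* is its final memory together with the abort time.

A random function is *$\kappa$-wise uniform* if its values at any $\kappa$ distinct points are independent and uniform. Although the eavesdropper can make $2M$ oracle calls, it cannot see beyond $8k$-wise uniformity.

**Lemma 4.** *Let an eavesdropper interact with the simulator for up to $M$ rounds. Its average views under any two $8k$-wise uniform distributions of $f$ are within trace distance*
$$2(3/4)^{k-5}+240M\sqrt{k/q}.$$

*Proof.* Use the purification of Section 3.2 without $\mathsf Y$, and regard each state as a vector-valued function of $f$. Expand such functions in the characters
$$f\mapsto(-1)^{\mathrm{Tr}\sum_x\alpha(x)f(x)},\qquad \alpha:\mathbb F^m\to\mathbb F.$$
The *degree* of a function is the largest support size of an $\alpha$ that occurs. Norms and inner products below include an average over $f$. For functions of degree at most $4k$, they are the same under every $8k$-wise uniform distribution, including the uniform one.

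Each term of $R_t$ involves at most four values of $f$: two from oracle calls, one from the share, and one from a decoy. So a round raises the degree by at most $4$. Put $r=k-3$ and $\eta=20\sqrt{k/q}$. We may assume $M\eta\le1/2$, since the bound is otherwise trivial.

*Step 1: A round that passes with label zero is almost independent of $f$.* By (1), such a round applies $\overline K=\mathbb E_{w,w'}K_t(w,w')$. Expanding the two oracle calls in the computational basis gives
$$K_t(w,w')=\sum_{y,y'\in W}(-1)^{g(w)+g(w')+g(y)+g(y')}A_{w,w'}(y,y'),$$
where each $A_{w,w'}(y,y')$ is a contraction independent of $f$.

Call the pair $w=(x,c)$, $w'=(x',c')$ *good* if $x\ne x'$ and $c,c'\ne0$. A random pair is bad with probability at most $3/q$. For a good pair, let $K^0$ be the sum of the two terms with $\{y,y'\}=\{w,w'\}$. For a bad pair, let $K^0=0$. Then $K^0$ is independent of $f$. The remainder $K^1=K_t-K^0$ has norm at most $3$, and at most $1$ on bad pairs. Write $\overline K=\overline K^0+\overline K^1$ for the averages. We claim that
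$$\|\overline K^1\phi\|\le\eta\|\phi\|\quad\text{whenever }\deg\phi\le4r.\tag{4}$$

All degrees involved are at most $4k$, so we may take $f$ uniform. Let $P$ project onto the characters with $\alpha(x)=\alpha(x')=0$. For a good pair, the phase $(-1)^{g(w)+g(w')}$ shifts both $\alpha(x)$ and $\alpha(x')$. The two oracle calls undo both shifts only if $\{y,y'\}=\{w,w'\}$. Hence $PK^1P=0$, and for unit vectors $\phi,\phi'$,
$$|\langle\phi',K^1\phi\rangle|\le3\|(1-P)\phi\|+3\|(1-P)\phi'\|.$$
Any unit vector of degree at most $4k$ satisfies $\mathbb E_{x,x'}\|(1-P)\phi\|^2\le8k/q$. For two such vectors, averaging gives
$$|\langle\phi',\overline K^1\phi\rangle|\le3/q+6\sqrt{8k/q}\le\eta.$$
Taking $\phi'$ proportional to $\overline K^1\phi$ proves (4).

*Step 2: A low-degree approximation.* The state $\Psi_t^\le$ is obtained by projecting onto records of weight at most $r$ after every round. Define $\Psi'_t$ in the same way, but replace $\overline K$ by $\overline K^0$ in the component of each round that passes with label zero.

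Now the degree can rise only in a round that increases the weight or aborts. So $\Psi'_t$ has degree at most $4r+4$, and its non-aborted part has degree at most $4r$. Fix any $8k$-wise uniform distribution, and let $\delta_t=\|\Psi_t^\le-\Psi_t'\|$. A true round followed by the projection is a contraction for each $f$. By (4),
$$\delta_t\le\delta_{t-1}+\eta(1+\delta_{t-1}),\qquad\text{so}\qquad\delta_M\le(1+\eta)^M-1\le2M\eta\le1.$$

Lemma 2 holds for every $f$. Hence any test $\Lambda$ on the view accepts with probability within $(3/4)^{k-5}+3\delta_M$ of $\langle\Psi'_M,\Lambda\Psi'_M\rangle$. Since $\Psi'_M$ has degree at most $4k$, this last number is the same for both distributions. The triangle inequality finishes the proof. ∎

To encode a database $z\in\{0,1\}^{2^m}$, put $\kappa=8k$ and identify $\mathbb F^{m+1}$ with an extension field $\mathbb K$ of $\mathbb F$. The data holder draws $\rho_0,\dots,\rho_{\kappa-1}\in\mathbb K$ uniformly and defines, for $X=(x_0,x)$,
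$$F_z(X)=x_0^\kappa\,\tilde z(x)+\mathrm{Tr}_{\mathbb K/\mathbb F}\Big(\sum_{j<\kappa}\rho_jX^j\Big).$$
The second term is $\kappa$-wise uniform and has total degree less than $\kappa$ over $\mathbb F$. Thus, for every $z$, the function $F_z$ is $\kappa$-wise uniform and has degree at most $m+\kappa$. The learner does not need to know the $\rho_j$.

**Theorem 6 (Formal version of Theorem 3).** *Fix $T\le2^\lambda$. Every quantum algorithm with $T$ queries to $z$ can be run using $\mathrm{poly}(m,\lambda)$ private classical queries to $F_z$ during setup and $T\cdot\mathrm{poly}(m,\lambda)$ public queries to $\mathsf O_{F_z}$, with the following guarantees.*

- **Completeness:** *Without an adversary, the output is exactly that of the algorithm.*
- **Soundness:** *Against any adversary, the output is within $2^{-\lambda}$ of a mixture of aborting and the algorithm's correct output.*
- **Privacy:** *The view of any eavesdropper, averaged over the encoding, is within trace distance $2^{-\lambda}$ of a state that depends neither on $z$ nor on the algorithm.*

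*Proof.* Use the standard parameters for some $\lambda'=O(\lambda+\log m)$ such that $\lambda'>\lambda$ and both $m+\kappa$ and $(\kappa+1)T$ are at most $2^{\lambda'}$.

**Algorithm:** The value $\tilde z(x)$ is the coefficient of $x_0^\kappa$ in $F_z(x_0,x)$. By interpolation in $x_0$, it is a fixed linear combination of $\kappa+1$ values $F_z(a_j,x)$, with coefficients $\nu_j=\prod_{i\ne j}(a_j-a_i)^{-1}$. So one call to $\mathsf O_{\tilde z}$ on $(x,c)$ is the product of calls to $\mathsf O_{F_z}$ on $(a_j,x,\nu_jc)$. Serve these calls with Algorithm 2.

**Completeness and Soundness:** These follow from Theorem 4 for each fixed encoding.

**Privacy:** By Theorem 4, the view is within $2^{-\lambda'}$ of the view against the simulator, which does not depend on the algorithm. By Lemma 4, for $c_0$ large enough, replacing $F_z$ with a uniformly random function changes that view by at most $2^{-\lambda'}$. The resulting state does not depend on $z$. ∎

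This is the approximate form of Privacy Version 1 in [ACKM25], for every prior on the data. It applies in particular to Forrelation and Simon's problem on encoded truth tables.
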